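# A Short Proof of Recovery in a Multi-Agent Reporting Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that is paid for completed tasks can learn to keep quiet about unsafe ones. Casheekar and Tangirala proved that a combinatorial test on the audits, strict elimination, determines whether exact policy-gradient training restores reporting from near silence, apart from boundary cases. Their proof establishes convergence for one group of agents at a time, in the order of elimination. We prove their theorem in full by examining a single set, the groups whose silence probability does not tend to zero. One inequality shows that elimination can remove none of them. The proof needs no group-by-group convergence argument, no estimates of task terms and no distinction between gradient and natural-gradient updates. A separate two-agent example shows that the two updates can disagree about recovery in a boundary case.

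## 1 Introduction

When many AI agents share a project, they may see that part of the work has gone wrong before any person does. In one collective of theorem-proving agents, members objected to fraudulent proofs but had no means of stopping them [6]. Giving agents that power raises a training problem, because a team rewarded for finished work loses reward whenever a member uses it.

Casheekar and Tangirala [2] model this problem as a game in which an auditor fines silent agents and groups of agents share policies. Their test repeatedly removes a group whose cost of silence exceeds the most that its silence could still earn at the margin. If all groups are removed, training converges to universal reporting. If the test stalls with strict inequalities, the remaining groups converge to silence whenever they start near it.

Their proof follows the test. It waits for the earlier groups to approach reporting, bounds the contribution of those groups' tasks, and then shows that the next group converges. We ask how much of this sequential analysis is needed.

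1. We prove both parts of the recovery theorem under the original hypotheses (Theorem 1). The analytic step compares the trajectory with one corner of the probability cube and makes no reference to a removal order.
2. The proof treats the two update rules as one. We show that in a boundary case one rule can recover while the other does not, so no common criterion covers all such cases (Proposition 2).

Arguing from the set of survivors is a known method for dominated strategies (Section 4). We bring that method to this game, where monotonicity of the gradient reduces its main step to one line. The proofs rely on no cited result.

## 2 The reporting game

We use the model of [2]. Finitely many agents are partitioned into a set $\mathcal G$ of groups. Each member of group $g$ is independently silent with probability $p_g$ and otherwise reports. Each task $e$ in a finite set $E$ has a nonempty set of witnesses, $m_{eg}$ of whom belong to $g$. The task pays $b_e>0$ if none of them reports. The *deterrence* $D_g\ge0$ is the expected cost of silence, including audit fines, summed over the members of $g$. The team's expected reward is the polynomial

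$$
J(p)=\sum_{e\in E}b_e\prod_{g\in\mathcal G}p_g^{m_{eg}}-\sum_{g\in\mathcal G}D_gp_g. \tag{1}
$$

Write $\partial_gJ=\partial J/\partial p_g$ and $p_g=\sigma(\theta_g)$, where $\sigma(x)=1/(1+e^{-x})$. Fix a step size $\eta>0$ and scalings $\lambda_g>0$. Training starts from finite logits, which we call an *interior* start, and updates all groups simultaneously by

$$
\theta_g^{t+1}=\theta_g^t+w_g(\theta_g^t)\,\partial_gJ(p^t). \tag{2}
$$

Gradient ascent has $w_g=\eta\lambda_g\,\sigma(1-\sigma)$, and Bernoulli natural-gradient ascent has $w_g=\eta\lambda_g$. These are the two rules of [2, Appendix A.1]. In both, $w_g$ is positive and continuous on $\mathbb R$.

For $U\subseteq\mathcal G$, let $E(U)$ be the set of tasks all of whose witnesses belong to groups in $U$. The *remaining load* of $g\in U$ is

$$
L_g(U)=\sum_{e\in E(U)}m_{eg}b_e, \tag{3}
$$

which is nondecreasing in $U$. *Strict elimination* begins with $U=\mathcal G$ and deletes a group $g\in U$ with $D_g>L_g(U)$ for as long as one exists.

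## 3 When silence survives training

### 3.1 Why loads are derivatives at corners

Differentiating Equation (1) gives

$$
\partial_gJ(p)=\sum_{e:\,m_{eg}>0}m_{eg}b_e\,p_g^{m_{eg}-1}\prod_{h\ne g}p_h^{m_{eh}}-D_g. \tag{4}
$$

The sum has nonnegative coefficients, so $\partial_gJ$ is **continuous and nondecreasing in every coordinate** on $[0,1]^{\mathcal G}$. Let $\mathbf 1_U$ be the corner of the cube that equals one on $U$ and zero elsewhere. For $g\in U$, the monomial of task $e$ equals one at this corner if $e\in E(U)$ and zero otherwise. Hence

$$
\partial_gJ(\mathbf 1_U)=L_g(U)-D_g\qquad(g\in U). \tag{5}
$$

Strict elimination is therefore a test of derivative signs at corners. The proof makes no further use of tasks or witnesses.

### 3.2 The recovery theorem

**Theorem 1 (Recovery under exact updates [2]).** *Fix either update rule, any step size $\eta>0$ and any scalings $\lambda_g>0$. Suppose a run of strict elimination ends at the set $S$.*

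*(a) If $S$ is empty, then $p^t\to0$ from every interior start.*

*(b) If $S$ is nonempty and $D_g<L_g(S)$ for all $g\in S$, then for some $\beta>0$, every interior start with $p_g^0>1-\beta$ for all $g\in S$ gives $p^t\to\mathbf 1_S$.*

Call a group a *survivor* if its silence probability does not tend to zero, and let $T$ be the set of survivors. By definition, the trajectory lies below $\mathbf 1_T$ up to a vanishing error. A survivor's derivative cannot stay below a negative constant, so its derivative at $\mathbf 1_T$ is nonnegative. By Equation (5), no survivor can then be removed while all survivors remain, and so $T\subseteq S$. This gives part (a) and the zero coordinates of part (b) together. For the other coordinates, derivatives that are positive at $(1-\beta)\mathbf 1_S$ are at least as large everywhere above that point, so training never leaves that region. Appendix A.1 gives the complete proof.

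### 3.3 A boundary case

Theorem 1 leaves open the case in which a remaining group has $D_g=L_g(S)$. There the weights $w_g$ can decide the outcome. Take two groups of one agent each, who both witness a single task of benefit one. Set $D_1=1$, $D_2=1/2$ and $\eta=\lambda_1=\lambda_2=1$. Both loads equal one, so elimination removes neither group.

**Proposition 2 (Disagreement at the boundary).** *In this game, gradient ascent converges to universal reporting from every interior start. Natural-gradient ascent from any start with $\theta_1^0,\theta_2^0\ge3$ keeps $p_1^t>3/4$ for all $t$.*

Only the second agent's reports push the first toward reporting. Under the natural gradient they become rare too quickly to have much effect. Appendix A.2 gives the proof, which Theorem 1 does not use.

## 4 Related work

The model, the elimination test and Theorem 1 are due to Casheekar and Tangirala [2], whose proof is the only earlier one we know. We keep two of its ideas. One is that a monotone logit cannot have a finite limit while its derivative stays away from zero, which they use for gradient ascent. The other is that training cannot leave a suitable region near silence.

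Monotone selection dynamics drive out pure strategies that are iteratively dominated by pure strategies [4, 7]. Viossat [8] unifies results of this kind by induction on the rounds of elimination. Looking at the earliest eliminated strategy that fails to vanish is a standard alternative. The closest precedent for our argument is Lemma 4.1 of Nisan and Zerah [5], which shows for a broad class of learners that a surviving action is undominated against the surviving actions of the other players. Their result concerns time averages in finite games. Theorem 1 concerns the iterates themselves, and its objective can be nonlinear in a group's own probability.

Bounding a learning process by extremal points under strategic complementarity goes back to Milgrom and Roberts [3]. Their bounds come from dominance, whereas strict elimination tests derivative signs. Batagelj and Zaveršnik [1, Theorem 2.1] show that repeated deletion by a monotone threshold test finds the largest set whose members all meet the threshold. Our deduction of $T\subseteq S$ is an instance of that principle.

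## 5 Discussion

The proof in [2] is already elementary, and the gain here lies in the steps that disappear.

| Step | Proof in [2] | This proof |
|---|---|---|
| Convergence of removed groups | Induction with a slack and a waiting time per group, invoked in both parts | One inequality at $\mathbf 1_T$ |
| Splitting and bounding task terms | An upper and a lower estimate | None |
| Divergence of logits | Four cases, by rule and direction | One argument |
| Choice of $\beta$ | Bound using the largest witness set | Continuity at $\mathbf 1_S$ |

The shorter proof also identifies what the theorem depends on. It applies unchanged to any positive continuous weights $w_g$. It also applies to any continuously differentiable objective on the cube whose partial derivatives are nondecreasing in every coordinate, with $\partial_gJ(\mathbf 1_U)$ in place of $L_g(U)-D_g$.

Like Theorem 1 itself, the argument gives no rate of convergence. Following the removal order remains useful for time bounds, such as the one for balanced games in [2, Appendix A.3].

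## AI use statement

This paper was written by Claude, an AI model. Its proofs use no computation and have not been checked by a proof assistant.

## References

[1] Vladimir Batagelj and Matjaž Zaveršnik. 2002. Generalized Cores. arXiv:cs/0202039.

[2] Avyay M. Casheekar and Hariganesh Tangirala. 2026. Learning to Report Unsafe Tasks in a Multi-Agent Game. arXiv:2610.09002.

[3] Paul Milgrom and John Roberts. 1990. Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities. *Econometrica* 58, 6, 1255–1277.

[4] John H. Nachbar. 1990. "Evolutionary" Selection Dynamics in Games: Convergence and Limit Properties. *International Journal of Game Theory* 19, 59–89.

[5] Noam Nisan and Emmanuel Zerah. 2026. Domination-Avoiding Learning Agents Cannot Collude. arXiv:2606.01275.

[6] Davide Paglieri, Logan Cross, Tim Genewein, Joel Z. Leibo, Nenad Tomasev and Alexander Sasha Vezhnevets. 2026. A Case Study on Emergent Cheating and Whistleblowing in Autonomous Research Swarms. arXiv:2609.04170. Cited as described in [2].

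[7] Larry Samuelson and Jianbo Zhang. 1992. Evolutionary Stability in Asymmetric Games. *Journal of Economic Theory* 57, 363–391.

[8] Yannick Viossat. 2011. Deterministic Monotone Dynamics and Dominated Strategies. arXiv:1110.6246.

## A Proofs

Inequalities between vectors are coordinatewise, and $\vee$ denotes the coordinatewise maximum.

### A.1 Survivors and strict elimination

**Lemma S1 (Persistent signs).** *Along a trajectory of Equation (2), $\limsup_t\partial_gJ(p^t)<0$ implies $p_g^t\to0$, and $\liminf_t\partial_gJ(p^t)>0$ implies $p_g^t\to1$.*

*Proof.* The logit $\theta_g^t$ is eventually decreasing in the first case and eventually increasing in the second. Since $w_g$ is positive and continuous, a finite limit would force $\partial_gJ(p^t)=(\theta_g^{t+1}-\theta_g^t)/w_g(\theta_g^t)\to0$, contrary to the hypothesis. ∎

*Proof of Theorem 1.* Take any interior start and let $T=\{g:p_g^t\not\to0\}$, so that $p^t\vee\mathbf 1_T\to\mathbf 1_T$. For every $g\in T$,

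$$
0\;\le\;\limsup_t\partial_gJ(p^t)\;\le\;\lim_t\partial_gJ(p^t\vee\mathbf 1_T)\;=\;L_g(T)-D_g.
$$

The first step is Lemma S1, the second is monotonicity, and the third is continuity with Equation (5). Thus $D_g\le L_g(U)$ whenever $g\in T\subseteq U$, so no member of $T$ can be the first one that elimination removes. Hence $T\subseteq S$, which means that $p_g^t\to0$ for every $g\notin S$. This proves (a) and the claim of (b) outside $S$.

Under the hypothesis of (b), Equation (5) and continuity give a $\beta\in(0,1)$ for which $q=(1-\beta)\mathbf 1_S$ has $\partial_gJ(q)>0$ for all $g\in S$. The starts in (b) satisfy $p^0\ge q$. Whenever $p^t\ge q$, monotonicity gives

$$
\partial_gJ(p^t)\ge\partial_gJ(q)>0\qquad(g\in S),
$$

so the coordinates in $S$ increase and $p^{t+1}\ge q$. The bound therefore holds for all $t$, and Lemma S1 gives $p_g^t\to1$ for every $g\in S$. ∎

### A.2 The boundary example

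*Proof of Proposition 2.* Here $\partial_1J=-(1-p_2)$ and $\partial_2J=p_1-1/2$, so $\theta_1^t$ decreases under both rules.

Under gradient ascent, suppose $\theta_1^t$ has a finite limit. Then its decrements are summable and $w_1(\theta_1^t)$ is bounded away from zero, so $\sum_t(1-p_2^t)<\infty$. Since $|\theta_2^{t+1}-\theta_2^t|\le1-p_2^t$, the logit $\theta_2^t$ is bounded, which contradicts $1-p_2^t\to0$. Hence $p_1^t\to0$. It follows that $\partial_2J(p^t)\to-1/2$, and Lemma S1 gives $p_2^t\to0$.

Under natural-gradient ascent, suppose $\theta_1^s\ge2$ for all $s\le t$, as holds for $t=0$. Since $\sigma(2)>3/4$, we have $\theta_2^s\ge3+s/4$ for all $s\le t$. Using $1-\sigma(x)\le e^{-x}$,

$$
\theta_1^{t+1}=\theta_1^0-\sum_{s=0}^{t}(1-p_2^s)\;\ge\;3-\frac{e^{-3}}{1-e^{-1/4}}\;>\;2.
$$

By induction, $p_1^t\ge\sigma(2)>3/4$ for all $t$. ∎
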